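# Nullity thresholds for the exact controllability of bounded-degree bipartite networks and trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an undirected bipartite network with $N$ nodes, the minimum number of independent inputs equals the nullity of the coupling matrix whenever this nullity is at least $N/3$. We study how far the constant $1/3$ can be lowered for large connected networks with degrees at most $\Delta\ge3$. If the link weights lie in a fixed interval $[1,K]$ with $K>1$, the optimal constant is $1/3-(1+o(1))/(9\Delta^2)$ as $\Delta\to\infty$. For unweighted networks the same formula holds along $\Delta=2^k+2$, and for other $\Delta$ the correction is determined within a factor $4+o(1)$. The asymptotically extremal examples combine projective planes with generalized quadrangles. For trees with arbitrary nonzero weights the optimal constant is exactly $(\Delta-2)/(3\Delta-4)$, and for unweighted trees it is $1/3-4/(9\Delta)+O(\Delta^{-2})$. If cycles and weights $\pm1$ are both allowed, no improvement is possible for $\Delta\ge4$.

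**PACS.** 89.75.-k Complex systems – 02.30.Yy Control theory – 02.10.Ox Combinatorics; graph theory

## 1 Introduction

How many external signals are needed to steer a network is a basic question of network control. Liu et al. answered it for generic link weights by means of maximum matchings [1]. For prescribed weights, Yuan et al. showed that the answer $N_D$ is the largest geometric multiplicity of an eigenvalue of the coupling matrix [2]. They also observed that in sparse networks this eigenvalue is usually zero, so that one rank computation replaces the study of the whole spectrum. Li et al. applied the theory to several fractal networks [3]. Xu et al. then gave a rigorous condition for the shortcut: it is valid in an undirected bipartite network whose nullity is at least one third of the number of nodes [4]. They used it to find $N_D$ for deterministic scale-free networks and Cayley trees. Whether one third is the right constant depends on how degenerate zero and a nonzero eigenvalue can be at the same time. For trees, Fiorini et al. determined the largest nullity [5], and Rowlinson studied the largest multiplicity of a nonzero eigenvalue [6]. Van Dam and Spence studied designs with two singular values [7], whose incidence graphs have only two eigenvalues outside a set $\{0,\pm\lambda\}$. We are not aware of an earlier sharp joint bound under a restriction on the degrees.

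In this paper, we obtain such a bound for connected bipartite networks with degrees at most $\Delta$ and positive weights of bounded ratio. It shows that the constant $1/3$ can be lowered by $(1-o(1))/(9\Delta^2)$. A construction from finite geometry shows that this is asymptotically optimal. For unweighted networks the construction requires $\Delta=2^k+2$. Its degree distribution is forced: in every asymptotically extremal unweighted network, about one third of the nodes have degree near $\Delta$ and about two thirds have degree near $\Delta/2$. For trees the gain is larger, of order $1/\Delta$, and we find it exactly when the weights are arbitrary.

Section 2 recalls the theory and defines the threshold. Section 3 derives the joint bound, Section 4 constructs the networks that attain it, and Section 5 treats trees. Section 6 discusses the results and the cases left open.

## 2 Exact controllability theory

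All networks below are undirected and bipartite, with $N\ge2$ nodes. Their dynamics is

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,$$

where $A$ is the real symmetric matrix of link weights. Let $\delta(\lambda)$ be the multiplicity of $\lambda$ as an eigenvalue of $A$. The least rank of an input matrix $B$ that makes the system controllable is [2]

$$N_D=\max\{\delta(0),m\},\qquad m=\max_{\lambda\ne0}\delta(\lambda). \tag{1}$$

Thus $N_D$ counts independent signals. Minimizing the number of nodes that receive them is a different problem [8].

The spectrum of a bipartite network is symmetric about zero, so

$$r=N-\delta(0)-2m\ \ge\ 0. \tag{2}$$

The number $r$ counts the eigenvalues outside $\{0,\pm\lambda\}$, where $\lambda\neq0$ has multiplicity $m$. The *rank formula*

$$N_D=N-\operatorname{rank}(A) \tag{3}$$

fails exactly when $m>\delta(0)$. In that case

$$3\delta(0)<N-r. \tag{4}$$

The sufficient condition $\delta(0)\ge N/3$ of reference [4] follows from $r\ge0$. To improve it we need a lower bound on $r$.

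The *threshold* of a class of networks is the infimum of the numbers $\theta$ such that every sufficiently large member with $\delta(0)\ge\theta N$ satisfies (3). The degree of a node is its number of neighbours, and $\Delta\ge3$ is always an upper bound on the degrees. Let $\mathcal B(K,\Delta)$ be the class of connected bipartite networks with this degree bound and weights in $[1,K]$. We denote its threshold by $\theta_K(\Delta)$. The unweighted case is $K=1$. Table 1 lists the results.

**Table 1.** Thresholds for connected bipartite networks with degrees at most $\Delta$. Asymptotic terms refer to $\Delta\to\infty$.

| Networks | Weights | Threshold |
|---|---|---|
| all, $\Delta\ge4$ | $\pm1$ | $\frac13$ |
| all | in $[1,K]$, $K>1$ fixed | $\frac13-\frac{1+o(1)}{9\Delta^2}$ |
| all, $\Delta=2^k+2$ | $1$ | $\frac13-\frac{1+o(1)}{9\Delta^2}$ |
| all | $1$ | between $\frac13-\frac{4+o(1)}{9\Delta^2}$ and $\frac13-\frac{1-o(1)}{9\Delta^2}$ |
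| trees | any nonzero | $\frac{\Delta-2}{3\Delta-4}$ |
| trees | $1$ | $\frac13-\frac4{9\Delta}+O(\Delta^{-2})$, and $\frac15$ for $\Delta=3$ |

The first row explains why positive weights are assumed in Section 3. It comes from the diamond chain with flux $\pi$ of Vidal et al. [9], with one node added. Take $2k$ nodes $a_i,b_i$ on one side, with indices modulo $k\ge3$. Let the biadjacency matrix $M$ have the $k$ rows

$$(e_{a_i}+e_{b_i})+(e_{a_{i+1}}-e_{b_{i+1}})$$

and the extra row $(e_{a_1}+e_{b_1})-(e_{a_2}-e_{b_2})$. The network is connected, its degrees are at most $4$, and $MM^{\mathrm T}=4I_{k+1}$. Hence $N=3k+1$, $\delta(2)=k+1$ and $\delta(0)=k-1$. Formula (3) fails, while $\delta(0)/N\to1/3$.

## 3 Bounded-degree bipartite networks

Consider a member of $\mathcal B(K,\Delta)$ with $N>\Delta^2+1$. Choose $\lambda>0$ with $\delta(\lambda)=m$, and put

$$\mu=\lambda^2,\qquad R=A^3-\mu A,\qquad s_v=\sum_u A_{uv}^2,\qquad S=\operatorname{diag}(s_v),\qquad X=S^{-1/2}A.$$

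Here $A_{uv}^2$ is the square of an entry. The matrix $R$ has rank $r$. The number $s_v$ is at least the degree of $v$, with equality in the unweighted case.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $Y_{UV}$ for the submatrix of $Y$ with rows in $U$ and columns in $V$. If each row of $Y$ has squared length at most $c$ and each column has at most $d$ nonzero entries, the Cauchy–Schwarz inequality gives

$$\|Y\|^2\le cd. \tag{5}$$

In particular $\|X\|\le\sqrt\Delta$ and $\|A\|\le K\Delta$.

Let $P$ be the orthogonal projector onto the sum of the eigenspaces of $\pm\lambda$, and $\Pi$ the orthogonal projector onto the range of $R$. Put $p_v=P_{vv}\in[0,1]$ and $\ell_v=(A^2\Pi)_{vv}\ge0$. Since $A^2=\mu P+A^2\Pi$,

$$s_v=\mu p_v+\ell_v,\qquad \sum_vp_v=2m. \tag{6}$$

Since $\Pi$ has rank $r$,

$$\sum_v\ell_v\le K^2\Delta^2r,\qquad \sum_v\frac{\ell_v}{s_v}=\|X\Pi\|_F^2\le\Delta r. \tag{7}$$

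**Two covering bounds.** At most $\Delta^2+1$ nodes lie within distance two of a node $v$. By connectedness, some node $u$ is at distance exactly three from $v$, and then $R_{vu}>0$. Thus no row of $R$ vanishes.

Select $r$ nodes whose columns span the column space of $R$. Every row is nonzero in a selected column. Every node is therefore the end of a walk of length three from a selected node, and

$$N\le\Delta^3r. \tag{8}$$

A better bound holds when $\mu$ is small. Let $H=\{v:s_v>2\mu\}$. On $H$ we have $\ell_v/s_v>1/2$, so $|H|\le2\Delta r$ by (7). Nodes outside $H$ have degree at most $2\mu$. Let $H_1$ and $H_2$ be the sets of nodes at distance one and two from $H$.

Write $X=X\Pi+X(I-\Pi)$. The second term has norm at most $\lambda$, because all $s_v\ge1$. Hence

$$\sum_v\sum_{u\in H}X_{vu}^2\le2\Delta r+2\mu|H|\le(2+4\mu)\Delta r.$$

Each $v\in H_1$ contributes at least $1/(2\mu)$ to this sum, so $|H_1|\le4\mu(1+2\mu)\Delta r$. Also $|H_2|\le2\mu|H_1|$.

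If $v\notin H\cup H_1\cup H_2$, the two inner nodes of the walk from a selected node to $v$ lie outside $H$. There are at most $r\Delta(2\mu)^2$ such walks. Adding the four counts gives

$$N\le16(1+\mu)^3\Delta r. \tag{9}$$

**An average over the links.** For the next steps, assume that $r\le N/\Delta^2$ and that $\Delta$ is sufficiently large. Put $\eta=\Delta^{-1/12}$. By (9), $\mu\ge\Delta^{1/3}/3$, that is, $1/\mu\le3\eta^4$. Constants in $O(\cdot)$ depend only on $K$.

Define a probability distribution on the links by

$$\pi_{uv}=\frac{A_{uv}^2}{N}\Big(\frac1{s_u}+\frac1{s_v}\Big).$$

For $a,b>0$ let

$$f(a,b)=\frac{4ab}{a+b}-1,\qquad h(a,b)=\frac{2(ab)^{1/4}(a+b-1)_+}{a+b},$$

where $z_+=\max\{z,0\}$. With $\kappa=4ab/(a+b)^2\le1$, we have

$$f=\kappa(a+b)-1\le\kappa(a+b-1)\le\sqrt\kappa\,(a+b-1)_+=(ab)^{1/4}h. \tag{10}$$

On a link $uv$ we evaluate these functions at $(a,b)=(s_u/\mu,s_v/\mu)$. Then

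$$N\pi_{uv}f=A_{uv}^2\Big(\frac4\mu-\frac1{s_u}-\frac1{s_v}\Big),\qquad
N\pi_{uv}h=\frac{2A_{uv}^2(s_u+s_v-\mu)_+}{\sqrt\mu\,(s_us_v)^{3/4}}. \tag{11}$$

Summing the first identity over all links and using (6), we get

$$\sum\pi f=\frac{2}{\mu N}\sum_vs_v-1\ \ge\ \frac{4m}N-1. \tag{12}$$

Next we set aside the nodes where $s_v$ is too large, and the nodes strongly tied to them. Let

$$
\begin{aligned}
Q&=\{v:\ s_v>(1+\eta)\mu\},\\
Q'&=\Big\{v\notin Q:\ \sum_{u\in Q}A_{uv}^2>\eta^2s_v\Big\},\\
G&=\{v\notin Q\cup Q':\ s_v>\mu/5\}.
\end{aligned}
$$

On $Q$ we have $\ell_v\ge s_v-\mu\ge\eta s_v/2$. By (7),

$$\sum_{v\in Q}s_v\le\frac{2K^2N}{\eta},\qquad \sum_{v\in Q'}s_v\le\eta^{-2}\sum_{v\in Q}s_v\le\frac{2K^2N}{\eta^3}. \tag{13}$$

Divide the links into three sets.

- $E_0$ contains the links with an end $v$ such that $s_v\le\mu/5$. On these, $f\le4\min\{a,b\}-1\le-1/5$.
- $E_1$ contains the links with both ends in $G$. On these, $a,b\in(1/5,1+\eta]$, so (10) gives $f\le h+O(\eta)$.
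- $E_2$ contains the other links. Each has an end in $Q\cup Q'$, and both $N\pi_{uv}$ and $N\pi_{uv}|f|$ are at most $10A_{uv}^2/\mu$.

It follows from (13) that

$$\sum_{E_2}\pi\,(1+|f|)=O\big(\eta^{-3}\mu^{-1}\big)=O(\eta). \tag{14}$$

**The trace estimate.** It remains to bound the sum of $\pi h$ over $E_1$. We use the classical comparison of a trace with a rank, after normalizing by $S$.

For a link $uv$, keep in $(A^3)_{uv}$ only the walks $u,x,u,v$ and $u,v,y,v$. The two families share only the walk $u,v,u,v$. All weights are positive, so

$$R_{uv}\ge A_{uv}(s_u+s_v-A_{uv}^2-\mu)\ge A_{uv}(s_u+s_v-\mu)-K^2A_{uv}. \tag{15}$$

Define two symmetric matrices indexed by $G$:

$$Z=(S^{-1/2}RS^{-1/2})_{GG},\qquad
F_{uv}=\begin{cases}A_{uv}(s_us_v)^{-1/4},&s_u+s_v>\mu,\\0,&\text{otherwise.}\end{cases}$$

On $E_1$ we have $s_u,s_v>\mu/5$, and $\sum_{E_1}A_{uv}^2\le\mu N$. Equations (11) and (15), together with $\operatorname{rank}Z\le r$, give

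$$N\sum_{E_1}\pi h\le\frac{\operatorname{tr}(ZF)}{\sqrt\mu}+O(N/\mu)\le\frac{r\,\|Z\|\,\|F\|}{\sqrt\mu}+O(\eta N). \tag{16}$$

Let $L$ be the complement of $Q$. Its nodes have degree at most $d=\min\{\Delta,(1+\eta)\mu\}$. By (5),

$$\|A_{LL}\|\le\sqrt{(1+\eta)\mu d},\quad \|X_{GG}\|\le\sqrt d,\quad \|X_{GL}\|\le\sqrt\Delta,\quad \|X_{GQ}\|\le\eta\sqrt\Delta.$$

The matrix $F$ lies entrywise between zero and $(S^{-1/4}AS^{-1/4})_{GG}$. The latter is symmetric and similar to $X_{GG}$, so $\|F\|\le\sqrt d$.

For the other factor, write

$$Z=(XAX^{\mathrm T})_{GG}-\mu(S^{-1/2}AS^{-1/2})_{GG}.$$

The second term has norm at most $5\|A_{LL}\|$. In the first term, split the middle matrix $A$ into four blocks according to $L$ and $Q$. The block $A_{LL}$ contributes at most $\Delta\|A_{LL}\|$, and each other block at most $\eta\Delta\|A\|$. Therefore

$$\frac{\|Z\|\,\|F\|}{\sqrt\mu}\le(\Delta+5)d\sqrt{1+\eta}+3\eta K\Delta^2\sqrt{d/\mu}\le\Delta\min\{\Delta,\mu\}+O(\eta\Delta^2).$$

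Combining this with (12), (14), (16) and $r\Delta^2\le N$, we obtain

$$
\begin{aligned}
\frac{4m}N-1+\frac{\pi(E_0)}5&\le\sum_{E_1}\pi f+O(\eta)\\
&\le\sum_{E_1}\pi h+O(\eta)\le\frac rN\,\Delta\min\{\Delta,\mu\}+O(\eta).
\end{aligned}\tag{17}
$$

In particular, $4m/N-1\le\Delta^2r/N+O(\eta)$. Because $4m/N-1\le1$, this inequality also holds when $r>N/\Delta^2$. For the same reason it holds for small $\Delta$ after enlarging the constant. With (8), we have proved the following.

**Theorem 1.** *For each $K\ge1$ there is a constant $C_K$ such that every member of $\mathcal B(K,\Delta)$ with $N>\Delta^2+1$ satisfies*

$$\frac rN\ \ge\ \max\Big\{\frac1{\Delta^3},\ \frac{4m/N-1-C_K\Delta^{-1/12}}{\Delta^2}\Big\}. \tag{18}$$

Suppose that (3) fails, and put $z=\delta(0)/N$. Then (4) and (18) give $\Delta^2(1-3z)>4z-1-C_K\Delta^{-1/12}$. Hence, under the assumptions of Theorem 1, the rank formula holds whenever

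$$\frac{\delta(0)}N\ \ge\ \frac13-\frac{1-3C_K\Delta^{-1/12}}{9\Delta^2+12}. \tag{19}$$

**Nearly extremal networks.** Take a sequence of networks in $\mathcal B(1,\Delta)$ with $\Delta\to\infty$ and $N>\Delta^2+1$, such that

$$m>\delta(0)\ge\Big(\frac13-\frac{1+o(1)}{9\Delta^2}\Big)N. \tag{20}$$

Then $4m/N-1\ge1/3-o(1)$, and (4) gives $\Delta^2r/N\le1/3+o(1)$. So (17) applies and is asymptotically an equality throughout. Together with (14), this yields

$$\mu\ge(1-o(1))\Delta,\qquad \pi(E_1)\to1,\qquad \sum_{E_1}\pi f\to\frac13,\qquad \sum_{E_1}\pi(h-f)\to0.$$

Choose a node $u$ uniformly at random, and then a uniform neighbour $v$. The link $uv$ has distribution $\pi$. The laws of $(s_u/\mu,s_v/\mu)$ are therefore tight, and every limit law is supported on $[1/5,1]^2$.

On this square $h\ge f$, by (10). If $a+b>1$, equality requires $ab=1$. If $a+b\le1$, then $h=0$, and equality requires $a=b=1/2$. Every limit law is thus supported on $(1,1)$ and $(1/2,1/2)$. There $f$ equals $1$ and $0$, so the masses are $1/3$ and $2/3$. In particular some nodes have degree $(1+o(1))\mu$, which forces $\mu\le(1+o(1))\Delta$.

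**Theorem 2.** *In a sequence of networks in $\mathcal B(1,\Delta)$ satisfying (20), with $\Delta\to\infty$ and $N>\Delta^2+1$, we have $\lambda^2=(1+o(1))\Delta$. Moreover, $(1/3+o(1))N$ nodes have degree $(1+o(1))\Delta$, and $(2/3+o(1))N$ nodes have degree $(1/2+o(1))\Delta$.*

## 4 Projective planes and generalized quadrangles

The two equality cases above correspond to two classical geometries [10,11]. For all prime powers $q$ and $t$ there exist a projective plane of order $q$ and a generalized quadrangle of order $(t,t)$. Their point–line incidence graphs $\mathcal P_q$ and $\mathcal Q_t$ are connected, bipartite and regular. Their parameters are given in Table 2.

**Table 2.** The two building blocks. Besides the eigenvalues listed, each has only the simple eigenvalues $\pm(\text{degree})$.

| Block | Nodes | Degree | $\lambda$ | $\delta(\lambda)=\delta(-\lambda)$ | $\delta(0)$ |
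|---|---|---|---|---|---|
| $\mathcal P_q$ | $2(q^2+q+1)$ | $q+1$ | $\sqrt q$ | $q^2+q$ | $0$ |
| $\mathcal Q_t$ | $2(t+1)(t^2+1)$ | $t+1$ | $\sqrt{2t}$ | $t(t+1)^2/2$ | $t(t^2+1)$ |

For large $\Delta$, let $q$ be the largest prime power not exceeding $\Delta-2$, and $t$ the largest not exceeding $q/2$. By the prime number theorem, $q\sim\Delta$ and $t\sim\Delta/2$. Give the links of $\mathcal Q_t$ the weight

$$\omega=\sqrt{q/(2t)},$$

so that both blocks have the eigenvalues $\pm\sqrt q$. All other links have weight $1$. Since $1\le\omega=1+o(1)$, the weights eventually lie in $[1,K]$ for any fixed $K>1$. If $\Delta=2^k+2$, then $q=2^k$, $t=2^{k-1}$ and $\omega=1$.

We connect the blocks through a rooted Cayley tree with $g\ge6$ generations, in which every inner node has $\Delta-1$ children. Take $x$ planes and $y$ quadrangles, with $x+y=(\Delta-1)^g$. Identify each leaf of the tree with one node of its own block. The degrees are at most $\Delta$. All new links are bridges, so the network is connected and bipartite.

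The number $J$ of inner nodes of the tree satisfies

$$J<\frac{x+y}{\Delta-2}=O(N/\Delta^3).$$

By Cauchy interlacing, adding or deleting one node changes each multiplicity by at most one. The multiplicities therefore differ by at most $J$ from those of the disjoint union of the blocks. If $\alpha$ is the fraction of nodes lying in planes, Table 2 gives

$$\frac{\delta(\sqrt q)}N=\frac{1+\alpha}4+o(1),\qquad \frac{\delta(0)}N=\frac{1-\alpha}2+o(1), \tag{21}$$

and

$$r\le N-\delta(0)-2\delta(\sqrt q)\le2(x+y)+4J=\frac{\alpha+o(1)}{\Delta^2}\,N. \tag{22}$$

The last step uses $2x=\alpha N/(q^2+q+1)$ and $y=O(N/\Delta^3)$. All error terms refer to $\Delta\to\infty$ and are uniform in $g$, $x$ and $y$.

Now start with quadrangles only, and replace them by planes one at a time. Each step changes $N$ and the multiplicities by $O(\Delta^3)$. Since $g\ge6$, this is $O(N/\Delta^3)$.

By (21), we have $\delta(\sqrt q)<\delta(0)$ at the start and the reverse inequality at the end. Stop as soon as $\delta(\sqrt q)>\delta(0)$. At that point (3) fails, the two multiplicities differ by $O(N/\Delta^3)$, and $\alpha=1/3+o(1)$. Equation (22) yields

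$$\frac{\delta(0)}N\ge\frac13-\frac{1+o(1)}{9\Delta^2}. \tag{23}$$

Since $g$ is arbitrary, these networks can be arbitrarily large, and (23) matches (19). For unweighted networks with general $\Delta$, use the construction for the largest number $2^k+2\le\Delta$, which is at least $\Delta/2$.

The construction also attains the rest of the bound (18). For a fixed $\beta\in(1/4,1/2)$, stop instead as soon as $\delta(\sqrt q)\ge\beta N$. Then $\alpha=4\beta-1+o(1)$, and (22) matches the second term of (18).

For $\beta\le1/4$, use only unweighted copies of $\mathcal Q_q$. With $y$ copies,

$$4m-N\ge2y(q^2-1)-5J>0,\qquad r\le2y+4J=(1+o(1))N/\Delta^3.$$

This matches the first term of (18). We have obtained the main result.

**Theorem 3.** *Let $\Delta\to\infty$, either with $K>1$ fixed, or with $K=1$ and $\Delta$ of the form $2^k+2$. Then*

$$\theta_K(\Delta)=\frac13-\frac{1+o(1)}{9\Delta^2}. \tag{24}$$

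*In the same two cases, fix $\beta\in(0,1/2)$. The lower limit of $r/N$ as $N\to\infty$, over members of $\mathcal B(K,\Delta)$ with $m\ge\beta N$, equals*

$$\begin{cases}(1+o(1))\,\Delta^{-3},&\beta\le1/4,\\ (4\beta-1+o(1))\,\Delta^{-2},&\beta>1/4.\end{cases} \tag{25}$$

*For $K=1$ and unrestricted $\Delta\to\infty$,*

$$\frac{1-o(1)}{9\Delta^2}\le\frac13-\theta_1(\Delta)\le\frac{4+o(1)}{9\Delta^2}.$$

## 5 Trees

Let $T$ be a tree with degrees at most $\Delta$ and arbitrary nonzero real weights. We use two known facts.

First, the rank of a forest is twice its matching number $\nu$ [12]. This holds for all nonzero weights, since each minor of the biadjacency matrix has at most one nonzero term. Thus

$$\delta(0)=N-2\nu. \tag{26}$$

Second, the Parter–Wiener theorem [13] states that if an eigenvalue of a weighted tree has multiplicity at least two, then deleting a suitable node increases that multiplicity by one.

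Choose $\lambda>0$ of multiplicity $m$. Apply the Parter–Wiener theorem repeatedly, until $\lambda$ has multiplicity at most one in each remaining component. If $j$ nodes have been deleted, exactly $m+j$ components have the eigenvalue $\lambda$. Each deletion increases the number of components by at most $\Delta-1$, so there are at most $(\Delta-1)j+1$ in all. Hence

$$(\Delta-2)j\ge m-1. \tag{27}$$

**Arbitrary weights.** A component with a nonzero eigenvalue contains a link, so $\nu\ge m+j$. If (3) fails, then $m\ge\delta(0)+1$. Equations (26) and (27) then give $N\ge3\delta(0)+2+2\delta(0)/(\Delta-2)$, or

$$\delta(0)\le\frac{\Delta-2}{3\Delta-4}\,(N-2). \tag{28}$$

Equality occurs in the following trees. Take a chain of $j\ge1$ stars $K_{1,\Delta}$, in which consecutive stars share one outer node and other pairs are disjoint. There are $c=(\Delta-1)j+1$ outer nodes, of which $(\Delta-2)j+2$ are not shared.

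To each of $(\Delta-3)j$ unshared outer nodes, attach two leaves by links of weight $1$. To every other outer node, attach one leaf by a link of weight $\sqrt2$. The outer nodes have degree at most $3$ and form one side of the bipartition.

The biadjacency matrix, with rows indexed by the outer nodes, satisfies

$$MM^{\mathrm T}=2I_c+M_0M_0^{\mathrm T},$$

where the $c\times j$ matrix $M_0$ describes the stars. Therefore $\operatorname{rank}A=2c$ and $\delta(\sqrt2)\ge c-j$. This gives

$$N=(3\Delta-4)j+2,\qquad \delta(0)=(\Delta-2)j,\qquad m\ge(\Delta-2)j+1.$$

So (3) fails and (28) is an equality. For $\Delta=3$ every outer node has a single leaf. Giving all links weight $1$ then produces the same counts, with $\lambda=1$.

**Unit weights.** Let $T$ be unweighted, and suppose that (3) fails. If $\lambda\ne1$, each of the $m+j$ components with eigenvalue $\lambda$ has at least three nodes. Then $N\ge3m+4j$, and (27) gives

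$$\delta(0)<\frac{\Delta-2}{3\Delta-2}\,N<\frac{\Delta-1}{3\Delta+1}\,N. \tag{29}$$

Now let $\lambda=1$. Consider a component $C$ with matching number $\nu_C$. By König's theorem it has a vertex cover $W$ of size $\nu_C$, so $|C|\le1+\Delta\nu_C$. We claim that if $C$ has the eigenvalue $1$, then

$$|C|\le1+(\Delta+1)\nu_C-\Delta. \tag{30}$$

Let $M$ be the matrix of links from $W$ to $C\setminus W$. The set $C\setminus W$ contains no link, so an eigenvector $\xi$ for the eigenvalue $1$ equals $M^{\mathrm T}\xi_W$ there. Hence $\xi_W\ne0$ and

$$(A_{WW}+MM^{\mathrm T})\xi_W=\xi_W.$$

For $w\in W$, let $e_w$ count its neighbours in $W$. Let $l_w$ count its neighbours outside $W$ that are leaves of $C$. As quadratic forms, $MM^{\mathrm T}\succeq\operatorname{diag}(l_w)$ and $A_{WW}\succeq-\operatorname{diag}(e_w)$. Therefore some $w$ has $l_w-e_w\le1$.

Apart from these $l_w$ leaves, every branch of $C$ at $w$ contains a node of $W$. So the degree of $w$ in $C$ is at most $l_w+\nu_C-1\le e_w+\nu_C$. At most $\nu_C$ links thus join $w$ to $C\setminus W$. All other links meet $W\setminus\{w\}$, and there are at most $\Delta(\nu_C-1)$ of them. This proves (30).

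Use (30) for the $m+j$ components with eigenvalue $1$, and $|C|\le1+(\Delta+1)\nu_C$ for the others. Since $\sum_C\nu_C\le\nu$,

$$N\le j+\big[(\Delta-1)j+1\big]+(\Delta+1)\nu-\Delta(m+j)=1+(\Delta+1)\nu-\Delta m.$$

With (26) and $m\ge\delta(0)+1$, this gives

$$\delta(0)\le\frac{\Delta-1}{3\Delta+1}\,(N-2). \tag{31}$$

For an unweighted example with $\Delta\ge4$, take the chain of $j$ stars and attach one leaf to every outer node. As before, $\delta(1)\ge(\Delta-2)j+1$. Then add $y$ nodes in succession, each with $\Delta-1$ new leaves. Link the first added node to an old leaf, and each later one to a leaf of its predecessor.

The old eigenvectors that vanish at the chosen old leaf extend by zero, so $\delta(1)\ge(\Delta-2)j$. The outer nodes and the $y$ added nodes form one side, and each can be matched to a leaf created for it. Hence

$$\nu=c+y,\qquad N=2c+j+\Delta y,\qquad \delta(0)=j+(\Delta-2)y.$$

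Choose the largest $y$ with $(\Delta-2)y<(\Delta-3)j$. Then (3) fails, and $\delta(0)/N\to(\Delta-2)^2/(3\Delta^2-8\Delta+2)$ as $j\to\infty$. Collecting these results gives the last theorem.

**Theorem 4.** *Let $\Delta\ge3$. A tree with degrees at most $\Delta$ and arbitrary nonzero real weights satisfies (3) whenever*

$$\delta(0)>\frac{\Delta-2}{3\Delta-4}\,(N-2).$$

*For every $N=(3\Delta-4)j+2$ with $j\ge1$, some such tree has equality here and violates (3). For unweighted trees with degrees at most $\Delta$, the threshold $\theta$ satisfies*

$$\frac{(\Delta-2)^2}{3\Delta^2-8\Delta+2}\le\theta\le\frac{\Delta-1}{3\Delta+1}.$$

*Both bounds equal $1/5$ for $\Delta=3$, and both are $1/3-4/(9\Delta)+O(\Delta^{-2})$.*

## 6 Discussion and conclusions

Table 1 shows that the constant $1/3$ of reference [4] cannot be lowered without a degree bound, even for unweighted trees. With a degree bound, the gain depends on the cycles and on the signs of the weights. It has order $\Delta^{-1}$ for trees and order $\Delta^{-2}$ for general connected networks with positive weights of bounded ratio. It vanishes for signed networks with $\Delta\ge4$, where walks of length three can cancel.

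The gain is largest at small degree. The Cayley tree of degree three has $N=3\cdot2^g-2$ and $\delta(0)=2^g$ [4], so it meets the one-third condition with a margin of less than one node. Theorem 4 asks only for one fifth. By interlacing, the rank formula survives any $N/9$ or fewer successive additions or deletions of leaves that keep the degrees at most three, for all nonzero weights.

Equation (25) shows a transition at $m=N/4$. Up to this value, generalized quadrangles place all but a fraction of about $\Delta^{-3}$ of the spectrum on three points. Beyond it, the fraction left over must have order at least $\Delta^{-2}$, which projective planes attain. The threshold corresponds to $m\approx N/3$ and so belongs to the second regime.

Three cases remain open:

- For unweighted networks with general $\Delta$, the constant in the correction is known only within a factor of four.
- For positive weights of unbounded ratio, (8) still holds, so the correction lies between $1/(3\Delta^3)$ and $(1+o(1))/(9\Delta^2)$. We have not determined its order.
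- For unweighted trees with $\Delta\ge4$, the two bounds in Theorem 4 differ by $O(\Delta^{-2})$.
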